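# Uniform Prototype Selection via Greedy Optimal Transport with Optimal Rates at Every Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

The most direct way to summarize a distribution by equally weighted prototypes is to add them one at a time, each time minimizing the optimal transport (OT) distance to the target. The corresponding set function is super-additive, so submodular theory gives no guarantee, and recent work replaces it by a surrogate that depends on the budget. We prove that the direct method is rate-optimal. For every positive Lipschitz density on a convex body in $\mathbb R^d$, $d\ge2$, the first $k$ greedy prototypes have $2$-Wasserstein error $O(k^{-1/d})$, simultaneously for all $k$. This is within a constant factor of the best $k$ points with arbitrary weights, and in the plane it avoids the $\sqrt{\log k}$ loss of independent sampling. We also analyze a linearized greedy rule that solves one OT problem per step. For every target on every compact metric space, its $1$-Wasserstein error is at most twice the average of the first $k$ covering radii.

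## 1 Introduction

A prototypical set is a small collection of points that stands in for a target distribution. When the prototypes are shown to a person or averaged in a mini-batch, each one counts equally. Their quality is then naturally measured by the OT distance between the target and the uniform distribution on the prototypes.

If the prototypes may carry arbitrary weights, greedy selection is well understood. The objective is a submodular facility location function, and greedy quantizers attain the optimal rate (Luschgy and Pagès, 2015). Equal weights are harder, because each new prototype changes the mass of all the earlier ones. Chanda et al. (2026) show that the resulting objective is super-additive, and identify guarantees for greedy selection on it as a difficulty. Their method, UniPROT, fixes the budget $k$ and maximizes a submodular partial optimal transport (POT) surrogate instead.

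Exact greedy on that surrogate achieves a $(1-1/e)$ approximation for the similarity $\beta-c$, where $\beta$ exceeds every value of the ground cost $c$. In terms of average transport cost, this allows an additive error of $\beta/e$ however large $k$ is. It also leaves the behavior of the direct greedy method open. That method has been studied on an interval (Kritzinger, 2021; Steinerberger, 2022), where OT is given by sorting and the objective is a quadratic energy. We know of no earlier rate for it in dimension two or higher.

In this work we determine its rate for regular targets in every dimension $d\ge2$. The POT surrogate is our main tool, but it appears only in the analysis. We show that points chosen without knowledge of $k$ have small marginal cost, on average, in the surrogate for every $k$.

The contributions are the following.

- We prove that greedy minimization of the $2$-Wasserstein distance attains the optimal rate $k^{-1/d}$ at every step (Theorem 1). Ties, inexact steps and arbitrary initial points are allowed.
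- We deduce that, on large samples from such a target, classical greedy on the super-additive objective has approximation ratio $1-O(k^{-2/d})$ (Corollary 1).
- We bound the error of a linearized greedy rule with no assumption on the target, which may be finite and may change at every step (Theorem 2). The bound is minimax optimal for $W_p$ on spaces of dimension greater than $p$.

## 2 Preliminaries

Let $\mathcal X$ be a compact metric space with ground cost $c(x,z)=\operatorname{dist}(x,z)^p$, $p\ge1$. We write $|\mu|$ for the mass of a measure, $B(x,r)$ for a closed ball, and $s^+=\max(s,0)$.

**Optimal transport.** For $|\mu|=|\sigma|$, let $\mathrm{OT}(\mu,\sigma)$ be the minimum of $\int c\,d\gamma$ over couplings $\gamma$ of $\mu$ and $\sigma$. For probability measures, $W_p=\mathrm{OT}^{1/p}$. A pair $(u,v)$ of continuous functions is *feasible* if $u(x)-v(z)\le c(x,z)$ for all $x,z$. We call $(x,z)$ *tight* if equality holds. Kantorovich duality states that

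$$\mathrm{OT}(\mu,\sigma)=\max_{(u,v)\text{ feasible}}\int u\,d\mu-\int v\,d\sigma .\tag{1}$$

A coupling and a feasible pair are both optimal if and only if every point in the support of the coupling is tight (Santambrogio, 2015, Chapter 1).

Adding one constant to both functions preserves optimality. We may also take an optimal pair to be *closed*, meaning that $u(x)=\min_z[v(z)+c(x,z)]$ for all $x$. In a closed pair, $u$ and $v$ have the same minimum and the same minimizers.

**Partial optimal transport.** For $|\mu|\le|\sigma|$, let $\mathrm{POT}(\mu,\sigma)$ be the minimum cost of a plan with first marginal $\mu$ and second marginal at most $\sigma$. It equals the maximum in (1) under the further constraint $v\ge0$. This follows by adding a dummy source with mass $|\sigma|-|\mu|$ and zero cost.

**Submodularity.** Optimal dual solutions of assignment problems form a lattice (Shapley and Shubik, 1971). We use this structure, which is the dual counterpart of diminishing returns, in the following form.

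**Lemma 1.** *Let $(u,v)$ and $(u',v')$ be feasible, and let $\chi:\mathbb R\to\mathbb R$ be nondecreasing and $1$-Lipschitz. Put $\phi=\chi(u-u')$ and $\psi=\chi(v-v')$. Then $(u-\phi,v-\psi)$ is feasible. If $(u',v')$ is optimal for $\mathrm{OT}(\mu',\sigma')$, then $\int\phi\,d\mu'\le\int\psi\,d\sigma'$.*

For $\chi(s)=s^+$, the pair $(u-\phi,v-\psi)$ is the pointwise minimum of the two pairs. All proofs are in Appendix B.

## 3 Proposed Approach

**Problem setup.** Let $\nu$ be the target probability measure. For prototypes $x_1,x_2,\dots$, write

$$\mu_j=\sum_{i\le j}\delta_{x_i},\qquad H(\mu)=\mathrm{OT}(\mu,|\mu|\nu),\qquad H_j=H(\mu_j)=j\,W_p^p(\mu_j/j,\nu).$$

The super-additive objective of Chanda et al. (2026) and their submodular surrogate are, respectively,

$$h=\beta j-H_j,\qquad f=\beta j-\mathrm{POT}(\mu_j,k\nu).$$

We consider two selection rules with tolerances $\varepsilon_j\ge0$. Neither depends on a budget.

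- **(G) Greedy.** Choose $x_j$ with $H(\mu_{j-1}+\delta_{x_j})\le\min_yH(\mu_{j-1}+\delta_y)+\varepsilon_j$.
- **(L) Linearized greedy.** Take a closed optimal pair $(u,v)$ for $\mathrm{OT}(\mu_{j-1},(j-1)\nu)$, with $u=v=0$ if $j=1$. Choose $x_j$ with $u(x_j)\le\min u+\varepsilon_j$.

### 3.1 Uniform Prototype Selection via Greedy Optimal Transport

In Sections 3.1 and 3.2, $\mathcal X=\Omega$ is a compact convex subset of $\mathbb R^d$ with nonempty interior, $d\ge2$, and $c(x,z)=|x-z|^2$. The target $\nu$ has a positive Lipschitz density $\varrho$ on $\Omega$. We rescale so that $\Omega$ has diameter $1$.

**Theorem 1.** *Let $A\ge0$, and suppose that each $x_j$ satisfies (G) or (L) with $\varepsilon_j=Aj^{-2/d}$. There is a constant $C=C(\Omega,\varrho,A)$ such that*

$$W_2\Big(\frac1k\sum_{j=1}^k\delta_{x_j},\ \nu\Big)\le C\,k^{-1/d}\qquad\text{for every }k\ge1 .$$

The rate is optimal even among weighted sets. Indeed, $k$ balls whose radius is a small multiple of $k^{-1/d}$ cover at most half of $\nu$. Thus equal weights, nested sets and greedy choices together cost only a constant factor.

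Independent samples from the unit square have error of order $\sqrt{\log k/k}$ (Ajtai et al., 1984), so greedy selection beats them by an unbounded factor. Any fixed number of arbitrary initial points can be absorbed by enlarging $A$.

**Corollary 1.** *Let $\mathcal S,\mathcal T\subset\Omega$ be finite source and target sets, and let $\nu_{\mathcal T}$ be uniform on $\mathcal T$. Suppose that $W_1(\nu_{\mathcal T},\nu)\le k^{-1-2/d}$, and that every ball of radius $k^{-1/d}$ centered in $\Omega$ contains at least $k$ points of $\mathcal S$. Run classical greedy on $h$ with target $\nu_{\mathcal T}$, selecting from $\mathcal S$ without replacement. For every $j\le k$, the selected set $\mathcal P_j$ satisfies*

$$W_2(\mu_j/j,\nu_{\mathcal T})\le Cj^{-1/d},\qquad h(\mathcal P_j)\ge\big(1-Cj^{-2/d}/\beta\big)\max_{|\mathcal P|\le j}h(\mathcal P),$$

*where $C=C(\Omega,\varrho)$.*

### 3.2 Analysis via the Submodular Surrogate

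Throughout the analysis, $C$ denotes constants depending only on $\Omega,\varrho,A$. Fix $k$, and let $\kappa$ be the Lipschitz constant of $\log\varrho$. For $j\le k$, fix a closed optimal pair $(u,v)$ for $\mathrm{OT}(\mu_j,j\nu)$ and define

$$\theta_j=\frac{k-j+1}{2(d+\kappa)k}\le\frac14,\qquad T_j=\max_{z\in\Omega}\big[u(x_j)-v(z)-\theta_j|z-x_j|^2\big]\in[0,1].\tag{2}$$

The number $T_j$ measures how far the potential at $x_j$ lies above the potential nearby. The first lemma holds for any sequence of points.

**Lemma 2.** $\displaystyle H_k\le \frac Ck+C\sum_{j=1}^k(j/k)^{1/d}\,T_j .$

To prove it, we write $H_k$ as a sum of marginal costs in the surrogate. At step $j$, the capacity $k\nu$ leaves room to contract $j\nu$ toward $x_j$. This contraction produces the quadratic penalty in (2).

The obstacle to bounding $T_j$ is a ball containing too few prototypes. Let $m$ be the largest power of two with $m\le j$, and put $\ell=m^{-1/d}$. An *$m$-hole* is a ball $B(w,r)$, with $w\in\Omega$ and $0<r\le1$, such that

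$$\mu_m(B(w,r))\le\tfrac m2\,\nu(B(w,r/2)).$$

Near an approximate minimum of the potential, long transport forces a large hole.

**Lemma 3.** *There is $\eta=\eta(\Omega,\varrho)\in(0,\frac12)$ with the following property. For $o\in\Omega$, let $\operatorname{hole}(o)$ be the supremum of the radii $r$ of $m$-holes centered within $r/\eta$ of $o$, or $0$ if there are none. Suppose that $b\ge0$ and*

$$v(z)\ge u(o)-\tfrac12b^2-\tfrac12|z-o|^2\qquad\text{for all }z\in\Omega .$$

*Then every tight $(x,z)$ satisfies $|x-o|\le\eta^{-2}\big(|z-o|+b+\operatorname{hole}(o)\big)$.*

The selection rule is used only in the next lemma.

**Lemma 4.** *Under the hypotheses of Theorem 1, each $j\le k$ satisfies at least one of the following.*

1. *$T_j\le C\ell^2\theta_j^{-1/3}$.*
2. *There is an $m$-hole $B(w,r)$ with $T_j\le C\ell r$ and $|w-x_j|\le Cr+C\sqrt{\ell r/\theta_j}$.*

**Remark.** The exponent $1/3$ makes the first alternative summable without a logarithm. For the second, the total size of the holes is controlled by the transport cost itself. This gives a self-improving inequality for $H_k$, from which Theorem 1 follows.

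### 3.3 Linearized Greedy for Arbitrary Targets

We return to a general compact metric space and any $p\ge1$. Let $\mathrm{rad}_i$ be the least radius for which $i$ balls cover $\mathcal X$. We also allow the target to change, as it does for a stream of mini-batches.

**Theorem 2.** *Let $\nu_1,\nu_2,\dots$ be arbitrary probability measures on $\mathcal X$, and put $\sigma_j=\nu_1+\dots+\nu_j$. Choose $x_1$ arbitrarily. Let $x_{j+1}$ minimize $v_j$, where $(u_j,v_j)$ is a closed optimal pair for $\mathrm{OT}(\mu_j,\sigma_j)$. Then, for every $k$,*

$$\mathrm{OT}(\mu_k,\sigma_k)\le\sum_{j=1}^k\ \min_{j<i\le k+1}\operatorname{dist}(x_j,x_i)^p\le\sum_{i=1}^k(2\,\mathrm{rad}_i)^p .$$

*In particular, rule (L) with zero tolerance gives $W_p^p(\mu_k/k,\nu)\le\frac1k\sum_{i\le k}(2\,\mathrm{rad}_i)^p$ for every target $\nu$.*

*Conversely, for each $k$ there is a target $\nu$ such that $W_p^p(\mu,\nu)\ge\frac12(\mathrm{rad}_{2k}/2)^p$ for every probability measure $\mu$ on at most $k$ points.*

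If $\mathrm{rad}_i\asymp i^{-1/d}$ for some real $d>p$, both bounds give $W_p$ of order $k^{-1/d}$.

## 4 Algorithm Details

For medoid selection, take $\mathcal X=\mathcal S=\mathcal T$ with $n$ points and uniform $\nu$. Rule (L) becomes the following procedure.

1. Choose any $x_1\in\mathcal T$.
2. For $j=1,2,\dots$, solve $\mathrm{OT}(\mu_j,j\nu)$ and let $x_{j+1}$ be a target point with the smallest dual variable $v_j$.
3. Stop at any time.

No point is selected twice among the first $n$. If $x_i$ with $i\le j<n$ minimized $v_j$, it would be tight only with itself. It would then send its whole unit of mass to a target of mass $j/n<1$, which is impossible.

**Computation cost.** Step $j$ solves one $j\times n$ transport problem and scans $n$ numbers. A direct implementation of (G) solves one such problem per candidate.

## 5 Conclusion

For regular targets in dimension at least two, greedy selection on the super-additive OT objective is within a constant factor of the best weighted prototypes at every budget. Its linearization has a guarantee for all targets. The constant in Theorem 1 depends on the dimension and the density, and we have not optimized it. We do not know whether the exact rule (G) satisfies a bound like Theorem 2 for arbitrary targets and exponents.

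# Supplementary Material

## A Organization of Appendix

Appendix B contains the proofs, with each lemma preceding the results that use it. Appendix C discusses further related work and the origins of the techniques.

## B Theoretical Results

### B.1 Proof of Lemma 1

For each $(x,z)$ there is $t\in[0,1]$ with

$$\phi(x)-\psi(z)=t\big[(u(x)-v(z))-(u'(x)-v'(z))\big].$$

The constraint at $(x,z)$ for either $(u-\phi,v-\psi)$ or $(u'+\phi,v'+\psi)$ is therefore a convex combination of the constraints for $(u,v)$ and $(u',v')$. So both pairs are feasible. Comparing the second with the optimal pair $(u',v')$ gives the inequality. ∎

### B.2 Proof of Lemma 2

Let $\Delta_j=\mathrm{POT}(\mu_j,k\nu)-\mathrm{POT}(\mu_{j-1},k\nu)$, so that $H_k=\sum_{j\le k}\Delta_j$. Fix $j$ and place the origin at $x_j$.

*Contracting the target.* Let $a\in(0,1]$ solve $a^de^{-\kappa(1-a)}=j/k$, and let $\sigma$ be the image of $j\nu$ under $z\mapsto az$. By convexity, $\sigma$ is supported in $\Omega$. Its density at $az$ is

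$$ja^{-d}\varrho(z)\le ja^{-d}e^{\kappa(1-a)}\varrho(az)=k\varrho(az).$$

Hence $\sigma\le k\nu$.

Define $b=a\min_z[v(z)+(1-a)|z|^2]$ and the feasible pair

$$\hat u(x)=au(x)+(1-a)|x|^2-b,\qquad \hat v(z)=\max_{x\in\Omega}\big[\hat u(x)-|x-z|^2\big].$$

We use the identity

$$|x-az|^2=a|x-z|^2+(1-a)|x|^2-a(1-a)|z|^2.\tag{3}$$

If $(x,z)$ is tight for $(u,v)$, then $x$ maximizes $u(\cdot)-|\cdot-z|^2$. By (3), it also maximizes $\hat u(\cdot)-|\cdot-az|^2$, so $(x,az)$ is tight for $(\hat u,\hat v)$. Applying this to an optimal coupling of $\mu_j$ and $j\nu$ shows that $(\hat u,\hat v)$ is optimal for $\mathrm{OT}(\mu_j,\sigma)$.

Since $(u,v)$ is closed, (3) also gives

$$\hat u(x)=\min_z\big[av(z)+a(1-a)|z|^2+|x-az|^2\big]-b\ge0 .$$

Thus $\hat v\ge\hat u\ge0$.

*Comparing potentials.* Let $(U,V)$, with $V\ge0$, be optimal for $\mathrm{POT}(\mu_j,k\nu)$. By Lemma 1,

$$\int(U-\hat u)^+d\mu_j\le\int(V-\hat v)^+d\sigma\le k\int(V-\hat v)^+d\nu .$$

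So $(\min(U,\hat u),\min(V,\hat v))$ is also optimal for $\mathrm{POT}(\mu_j,k\nu)$. Using this pair in the dual of $\mathrm{POT}(\mu_{j-1},k\nu)$ yields

$$\Delta_j\le\hat u(0)=a\max_z\big[u(0)-v(z)-(1-a)|z|^2\big].$$

We have $a\le C(j/k)^{1/d}$. Also $j/k=a^de^{-\kappa(1-a)}\ge1-(d+\kappa)(1-a)$, which gives $1-a\ge\theta_j$ for $j<k$. Hence $\Delta_j\le aT_j$ for $j<k$. For $j=k$ we have $a=1$ and $\Delta_k\le T_k+\theta_k\le T_k+C/k$. ∎

### B.3 Proof of Lemma 3

Convexity and the bounds on $\varrho$ give

$$r^d/C\le\nu(B(w,r))\le Cr^d\qquad(w\in\Omega,\ 0<r\le1).\tag{4}$$

The upper bound holds for all $r>0$.

Write $\operatorname{sl}(x,z)=|x-z|^2+v(z)-u(x)\ge0$ for the slack. If $(x,z)$ and $(x',z')$ are tight, then

$$2(x'-x)\cdot(z'-z)=\operatorname{sl}(x,z')+\operatorname{sl}(x',z)\ge0 .\tag{5}$$

Normalize so that $o=0$ and $u(0)=0$, and choose $z_o$ with $(0,z_o)$ tight. Then $v(z_o)=-|z_o|^2$, and the hypothesis gives $|z_o|\le b$. For any tight $(x',z')$,

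$$v(z')+|x'-z'|^2=u(x')\le v(z_o)+|x'-z_o|^2=|x'|^2-2x'\cdot z_o .$$

Applying the hypothesis to $v(z')$, we obtain

$$|z'|^2\le b^2+4x'\cdot(z'-z_o).\tag{6}$$

Now let $(x,z)$ be tight and put $L=|x|$. We may assume $|z|+b<\eta^2L$. It suffices to show that $B(x/2,\eta L)$ is an $m$-hole, since then $\operatorname{hole}(0)\ge\eta L$.

Let $(x',z')$ be tight with $x'=x/2+e$ and $|e|\le\eta L$. Applying (5) with $(0,z_o)$ and with $(x,z)$ gives

$$(x/2+e)\cdot z'\ge-\eta^2L^2,\qquad(-x/2+e)\cdot z'\ge-\eta^2L^2 .$$

Hence $|x\cdot z'|\le2\eta L|z'|+2\eta^2L^2$. Substituting in (6) gives $|z'|^2\le8\eta L|z'|+9\eta^2L^2$. Therefore

$$|z'|\le9\eta L,\qquad|x\cdot z'|/L\le20\eta^2L .$$

These conditions confine $z'$ to a set of volume at most $C\eta(\eta L)^d$, with $C$ depending only on $d$. An optimal coupling of $\mu_j$ and $j\nu$ sends all the mass in $B(x/2,\eta L)$ into this set. Since $\mu_m\le\mu_j$ and $j<2m$,

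$$\mu_m(B(x/2,\eta L))\le Cm\,\eta(\eta L)^d ,$$

with $C$ independent of $\eta$. By (4), the ball is an $m$-hole once $\eta$ is small enough. ∎

### B.4 Proof of Lemma 4

Normalize so that $x_j=0$ and $u(0)=0$. Write $\theta=\theta_j$ and $T=T_j$, and let $z_0$ attain the maximum in (2). Then

$$v(z)\ge-T-\theta|z|^2\quad\text{on }\Omega,\quad\text{with equality at }z_0.\tag{7}$$

Put $y=(1-\theta)z_0\in\Omega$. The function $|z-y|^2-\theta|z|^2$ is minimized at $z_0$. By (7), so is $v(z)+|z-y|^2$. Hence $(y,z_0)$ is tight, and

$$u(y)=-T-\theta(1-\theta)|z_0|^2 .$$

**Step 1: a second pair of potentials.** Under (G), let $(u',v')$ be closed and optimal for $(\mu',\sigma')=(\mu_{j-1}+\delta_y,\ j\nu)$. By (1) and the selection rule,

$$H(\mu')+u'(0)-u'(y)\le H_j\le H(\mu')+A\ell^2 .$$

Under (L), let $(u',v')$ be the pair used to select $x_j$, with $(\mu',\sigma')=(\mu_{j-1},(j-1)\nu)$. In both cases, after normalizing $u'(0)=0$,

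$$u'(y)\ge-A\ell^2,\qquad\mu_j\le\mu'+\delta_0,\qquad\sigma'\le j\nu .\tag{8}$$

Since $(u',v')$ is closed, there is $z_1\in\Omega$ with $v'(z_1)=-|z_1|^2$. Define

$$s_0=(u-u')(y),\qquad s_1=(v-v')(z_1),\qquad\tau=(s_1-s_0)^+,\qquad\bar\tau=\tau+\ell^2 .$$

By (8), $s_0\le-T-\frac34\theta|z_0|^2+A\ell^2$. By feasibility and (7), $s_1\ge\max(0,\frac34|z_1|^2-T)$. Therefore

$$T+\theta|z_0|^2+|z_1|^2\le C\bar\tau .\tag{9}$$

If $\tau=0$, the first alternative holds, so assume $\tau>0$.

Apply Lemma 1 with $\chi(s)=\min((s-s_0)^+,\tau)$. The resulting functions $\phi,\psi$ take values in $[0,\tau]$ and satisfy

$$\phi(y)=0,\qquad\psi(z_1)=\tau,\qquad\psi(z)-\phi(x)\le\operatorname{sl}(x,z)\quad\text{for all }x,z.\tag{10}$$

Here and below, slack and tightness refer to $(u,v)$.

Since $\nu$ has a density, Brenier's theorem says that the optimal coupling is induced by a map $X$ pushing $j\nu$ to $\mu_j$ (Santambrogio, 2015, Chapter 1). The pair $(X(z),z)$ is tight for almost every $z$. So $G(z)=\phi(X(z))-\psi(z)$ is nonnegative almost everywhere, by (10). Lemma 1 and (8) give

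$$j\int G\,d\nu=\int\phi\,d\mu_j-j\int\psi\,d\nu\le\tau+\int\phi\,d\mu'-\int\psi\,d\sigma'\le\tau .\tag{11}$$

**Step 2: a random chain from $z_0$ to $z_1$.** Let $\delta=C_1\ell$, where $C_1$ is chosen below. If $\delta>1$, then $T\le1\le C_1^2\ell^2$ and the first alternative holds. Otherwise put

$$R=\max(|z_0-z_1|,\delta)\le1,\qquad N=\lceil(R/\delta)^{3/2}\rceil,\qquad t_i=(i/N)^{2/3}.$$

Then $\delta/2\le RN^{-2/3}\le\delta$. Let $\zeta$ be uniform on $z_0+R(\Omega-z_0)\subseteq\Omega$. For $e\in\{0,1\}$ we have $|\zeta-z_e|\le2R$, and we set

$$Z^e_i=z_e+t_i(\zeta-z_e)\in\Omega,\qquad0\le i\le N .$$

Put $X_i^e=X(Z_i^e)$ for $i\ge1$, and $X_0^0=y$. Let $X_0^1$ be any point tight with $z_1$. Such a point exists because the support of the optimal coupling projects onto $\Omega$. Almost surely, every $(X_i^e,Z_i^e)$ is tight.

Walk from $z_0$ to $\zeta$ along the first leg, then from $\zeta$ to $z_1$ along the second. For consecutive pairs $(x,z)$ and $(x',z')$ on this walk, (10) and (5) give

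$$\psi(z')-\phi(x)\le2(x'-x)\cdot(z'-z).$$

Summing over the walk, we obtain

$$\tau\le\sum_{e}\sum_{i=1}^NG(Z_i^e)+2\sum_e\Sigma_e,\qquad\Sigma_e=\sum_{i=0}^{N-1}(X^e_{i+1}-X^e_i)\cdot(Z^e_{i+1}-Z^e_i).\tag{12}$$

For $i\ge1$, the density of $Z_i^e$ is at most $C(t_iR)^{-d}\le C\delta^{-d}i^{-2d/3}$. The series $\sum_i i^{-2d/3}$ converges because $d\ge2$. By (11), the first sum in (12) has expectation at most

$$C\delta^{-d}\tau/j\le CC_1^{-d}\tau,$$

where $C$ does not depend on $C_1$. Fix $C_1$ so that this is at most $\tau/2$.

**Step 3: the cost of the chain.** Lemma 3 applies with $b=C\sqrt{\bar\tau}$ at both $o_1=0$ and $o_0=y$. At $0$, this follows from (7) and (9). At $y$, we also use $u(y)\le0$ and $\theta|z|^2\le2\theta|y|^2+\frac12|z-y|^2$.

By (9), $|z_e-o_e|\le C\sqrt{\bar\tau}$ for both values of $e$. With $E=\sqrt{\bar\tau}+\operatorname{hole}(0)+\operatorname{hole}(y)$, Lemma 3 therefore gives

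$$|X_i^e-o_e|\le C(Rt_i+E).$$

Fix $e$ and put $g_i=(X_i^e-o_e)\cdot(\zeta-z_e)$. Then $|g_i|\le\bar g_i:=CR(Rt_i+E)$. The increments $q_i=t_{i+1}-t_i$ are decreasing and satisfy $q_i\le N^{-2/3}(i+1)^{-1/3}$. Summation by parts gives

$$\Sigma_e=\sum_{i<N}q_i(g_{i+1}-g_i)=-q_0g_0+\sum_{i=1}^{N-1}(q_{i-1}-q_i)g_i+q_{N-1}g_N .$$

The coefficients of $g_1,\dots,g_N$ are nonnegative. Bounding each term by means of $\bar g_i$ and summing by parts again,

$$\Sigma_e\le2q_0\bar g_0+\sum_{i<N}q_i(\bar g_{i+1}-\bar g_i)\le C\delta E+C\delta^2N^{1/3}\le C\ell E+C\ell^{3/2}R^{1/2}.$$

By (9) and $\bar\tau\ge\ell^2$, we have $R\le C\sqrt{\bar\tau/\theta}$. Taking expectations in (12) now yields

$$\bar\tau\le\ell^2+C\ell\sqrt{\bar\tau}+C\ell^{3/2}(\bar\tau/\theta)^{1/4}+C\ell\big(\operatorname{hole}(0)+\operatorname{hole}(y)\big).$$

If one of the first three terms is the largest, then $\bar\tau\le C\ell^2\theta^{-1/3}$, and (9) gives the first alternative.

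Otherwise there is an $m$-hole $B(w,r)$ with $\bar\tau\le C\ell r$, centered within $r/\eta$ of $0$ or of $y$. Since $|y|\le C\sqrt{\bar\tau/\theta}\le C\sqrt{\ell r/\theta}$, the second alternative holds. ∎

### B.5 Proof of Theorem 1

Let $M=\max_{i\le k}H_i/i^{1-2/d}$. We must bound $M$ independently of $k$.

Fix a power of two $m\le k$. Let $I=\{j\le k:m\le j<2m\}$ and $m'=\max I$. Then $H_m,H_{m'}\le2Mm\ell^2$.

*Indices with small $\theta_j$.* For every $\vartheta>0$,

$$\#\{j\in I:\theta_j<\vartheta\}\le Cm\vartheta .\tag{13}$$

If $k\le4m$, this follows directly from (2). If $k>4m$, it holds because $\theta_j$ is bounded below on $I$ by a positive constant.

Integrating (13) gives $\sum_{j\in I}\theta_j^{-1/3}\le Cm$. So the indices satisfying the first alternative of Lemma 4 contribute at most $Cm\ell^2$ to $\sum_{j\in I}T_j$. Let $I'$ be the set of remaining indices.

*Indices near holes.* Let $B(w,r)$ be an $m$-hole. In any coupling of $\mu_m$ and $m\nu$, at least half of the target mass in $B(w,r/2)$ arrives from distance at least $r/2$. By (4), every disjoint family of $m$-holes therefore satisfies

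$$\sum_ir_i^{d+2}\le CH_m/m\le CM\ell^2.\tag{14}$$

For $s\ge1$, let

$$J_s=\{j\in I':T_j>s\ell^2,\ \theta_j\ge s^{-1-1/d}\}.$$

For each $j\in J_s$, Lemma 4 supplies an $m$-hole $B(w,r)$ with $r\ge s\ell/C$ and

$$|w-x_j|\le Cr+C\sqrt{\ell r\,s^{1+1/d}}\le Cs^{1/(2d)}r .$$

Go through these holes in order of decreasing radius, keeping each one that is disjoint from those already kept. Every hole meets a kept hole $B(w_i,r_i)$ of at least the same radius. Hence all the balls $B(x_j,s\ell)$ with $j\in J_s$ lie in

$$O=\bigcup_iB\big(w_i,Cs^{1/(2d)}r_i\big).$$

By (4), (14) and $r_i\ge s\ell/C$,

$$\nu(O)\le Cs^{1/2}\sum_ir_i^d\le CMs^{-3/2}.$$

In an optimal coupling of $\mu_{m'}$ and $m'\nu$, mass leaving a prototype indexed by $J_s$ either lands in $O$ or travels more than $s\ell$. Thus

$$|J_s|\le m'\nu(O)+\frac{H_{m'}}{(s\ell)^2}\le CmMs^{-3/2}.$$

Together with (13), this gives

$$\#\{j\in I':T_j>s\ell^2\}\le Cm\big(s^{-1-1/d}+Ms^{-3/2}\big).$$

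*Summation.* Let $S\ge1$. Integrate the last bound over $s\ge S$, and use the trivial bound $m$ for $s<S$. This gives

$$\sum_{j\in I}T_j\le Cm^{1-2/d}\big(S+MS^{-1/2}\big).$$

Now apply Lemma 2 and sum over the powers of two $m\le k$. Since $d\ge2$, the sum is geometric:

$$H_k\le\frac Ck+Ck^{-1/d}\sum_mm^{1-1/d}\big(S+MS^{-1/2}\big)\le Ck^{1-2/d}\big(S+MS^{-1/2}\big).$$

The same argument applies with any $k'\le k$ in place of $k$. Hence $M\le C(S+MS^{-1/2})$, with $C$ independent of $k$ and $S$. Taking $S=\max(1,4C^2)$ gives $M\le2CS$. Finally, $W_2^2(\mu_k/k,\nu)=H_k/k\le Mk^{-2/d}$. ∎

### B.6 Proof of Corollary 1

The cost is $2$-Lipschitz in its second argument. For measures of mass $j\le k$, replacing $\nu$ by $\nu_{\mathcal T}$ therefore changes $H$ by at most $2jW_1(\nu,\nu_{\mathcal T})\le2k^{-2/d}$.

Let $y^*$ minimize $H(\mu_{j-1}+\delta_y)$ over $y\in\Omega$, with target $\nu$. It is the barycenter of the unit of target mass assigned to it, since otherwise moving it there would lower the cost. Keeping that assignment shows that

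$$H(\mu_{j-1}+\delta_y)\le H(\mu_{j-1}+\delta_{y^*})+|y-y^*|^2 .$$

Some unused source point lies within $k^{-1/d}$ of $y^*$. So the first $k$ selected points satisfy (G) for $\nu$ with $A=5$. Extend them by exact greedy steps and apply Theorem 1.

The unnormalized cost of $\mathcal P_j$ for the target $\nu_{\mathcal T}$ is then at most $Cj^{1-2/d}$, which is the first claim. The second follows because $0\le h(\mathcal P)\le\beta j$ whenever $|\mathcal P|\le j$. ∎

### B.7 Proof of Theorem 2

Put $u_0=v_0=0$, and normalize every pair so that $v_j(x_{j+1})=\min v_j=0$. For $0\le j\le k$, define

$$U_j=\min_{j\le i\le k}u_i,\qquad V_j=\min_{j\le i\le k}v_i\ge0,\qquad D_j=\int U_j\,d\mu_j-\int V_j\,d\sigma_j .$$

Each $(U_j,V_j)$ is feasible by Lemma 1. Also $D_0=0$ and $D_k=\mathrm{OT}(\mu_k,\sigma_k)$. Since $V_j\ge0$,

$$D_j\le U_j(x_j)+\int U_j\,d\mu_{j-1}-\int V_j\,d\sigma_{j-1}\le U_j(x_j)+D_{j-1}.$$

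The second inequality is Lemma 1 for $(U_j,V_j)$, the optimal pair $(u_{j-1},v_{j-1})$, and $\chi(s)=s^+$.

For $j<i\le k+1$ we have $V_j(x_i)=0$, so feasibility gives $U_j(x_j)\le\operatorname{dist}(x_j,x_i)^p$. Summing over $j$ proves the first inequality.

For the second, let $r_j=\min_{j<i\le k+1}\operatorname{dist}(x_j,x_i)$, and let $r_{(i)}$ be the $i$-th largest of $r_1,\dots,r_k$. The prototypes with the $i$ largest values, together with $x_{k+1}$, are $i+1$ points at mutual distance at least $r_{(i)}$. Two of them lie in the same ball of an optimal cover by $i$ balls. Hence $r_{(i)}\le2\,\mathrm{rad}_i$.

For the converse, we may assume $\mathrm{rad}_{2k}>0$. Repeatedly choosing a farthest point gives $2k$ points at mutual distance at least $\mathrm{rad}_{2k}$. Let $\nu$ be uniform on them. For any set of at most $k$ points, at least half of the mass of $\nu$ is at distance at least $\mathrm{rad}_{2k}/2$ from that set. ∎

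## C Additional Related Works

**Existence of good equal-weight sets.** For a fixed budget, Chevallier (2018) constructs equal-weight approximations in $\mathbb R^d$ whose rates match those of Theorem 2. Seeger (2025) gives estimates under moment assumptions. Gwóźdź (2026) constructs a digital sequence that is optimal in $W_\infty$ at every prefix for the uniform measure on a cube in dimension $d\ge2$. Mérigot et al. (2021) analyze Lloyd-type iterations for a fixed number of points. The rate $k^{-1/d}$ was thus known to be attainable. Theorem 1 shows that greedy minimization of the distance itself attains it.

**Greedy minimization of quadratic energies.** Brown and Steinerberger (2020) choose points greedily for the Green energy of a compact manifold. They obtain the optimal $W_2$ rate for $d\ge3$, and a bound with an extra factor $\sqrt{\log k}$ for $d=2$. Bilyk et al. (2026) prove separation and energy estimates for greedy Green and Riesz sequences. Denktaş (2026) proves logarithmic energy and discrepancy bounds on the circle. In these settings the potential is linear in the empirical measure. Kantorovich potentials in dimension $d\ge2$ are not, and Lemmas 2–4 take the place of that linearity.

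**Origins of the techniques.** The POT surrogate in Lemma 2 is that of Chanda et al. (2026), and its submodularity comes from Kawano et al. (2022). The latter also select points using dual variables, for a partial transport problem with a fixed budget. Rule (L) is an OT analogue of herding (Welling, 2009). The proof of Lemma 4 is a local stability estimate for potentials under a change of one unit of mass; see Delalande and Mérigot (2023) for global stability estimates. Its averaging step is modeled on the random path method for bounding effective resistance (Lyons and Peres, 2016). The sorting argument in Theorem 2 is of the kind used to analyze greedy Steiner trees (Imase and Waxman, 1991).
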